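# A Short Proof of Safety and Convergence for the Zero-th Order Log Barrier Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the algorithm s0-LBM of Usmanova, Krause and Kamgarpour, which minimizes a smooth non-convex function under unknown smooth constraints using noisy function values. Their main theorem says that, with high probability, it measures only at feasible points and reaches a $4\eta$-approximate scaled KKT point in $O(\eta^{-3})$ iterations. We give a short, self-contained proof that never differentiates the barrier. One application of $\log z\le z-1$ replaces both the local smoothness lemma and the error analysis of the barrier gradient. The step size, iteration bound and accuracy are the original ones. We also show that the output index in the original statement can fail, and we correct it.

## 1 INTRODUCTION

When a system is tuned by experiment, every trial must respect safety constraints, and these may be known only through noisy measurements. Usmanova, Krause and Kamgarpour (2019), cited below as UKK, proposed s0-LBM for this task. It runs gradient descent on a log barrier, using finite differences. Their Theorem 3, with its safety lemmas, states that with probability $1-\delta$ the method stays feasible and finds a $4\eta$-approximate scaled KKT point in $T=C/\eta^3$ iterations. The stated number of measurements is
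$$O\left(\frac{d^3\sigma^2\ln(1/\delta)}{\eta^3\min\{\eta,\min_t\hat\alpha_t\}^4}\right),$$
where $\hat\alpha_t$ is the smallest estimated slack at iteration $t$.

**Related work.** The adaptive step size, and the plan of telescoping the barrier values, are due to Hinder and Ye (2019). They work with exact gradients and bound the Hessian of the barrier near each iterate. UKK import that bound. They then estimate the error of the approximate barrier gradient, which is a sum of ratios of noisy quantities, and finally pass from the barrier gradient to the KKT conditions.

The later analysis of Usmanova et al. (2024) also rests on local smoothness and a deviation bound for the barrier gradient. Local smoothness of the barrier is likewise used by Curtis et al. (2024) and Chen et al. (2026). Jiang et al. (2026) obtain smoothness by a change of coordinates, for a different method with exact derivatives and a constraint qualification.

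**Our contributions.** We compare the change of the barrier directly with the change of the Lagrangian at the multipliers that the algorithm has computed. The curvature of the logarithm and the noise in the denominators then become a single scalar error. Table 1 shows what this removes. The proof consists of Lemmas 1–4 and Theorem 1. It uses only Taylor's inequality and the sub-Gaussian tail bound.

| Task | UKK | This paper |
|---|---|---|
| Curvature of the barrier | Hessian bound of Hinder and Ye | Scalar inequality (9) |
| Noise in the denominators | Lemma 5, Appendix E | The same inequality |
| Passage to the KKT conditions | Through $\nabla B_\eta$, Appendix G | The search direction already estimates the KKT residual |

*Table 1: Ingredients of the two proofs.*

Our statement differs from the printed one in three ways.

1. *Output index.* UKK return the iterate minimizing $\gamma_t\|g_t\|^2$. With this choice the theorem is false (Appendix A). We minimize $\|g_t\|/(1+\|\lambda_t\|_\infty)$ instead.
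2. *Batch size.* We use a larger absolute constant. Theorem 1 also includes the union bound over the run, which UKK omit and Usmanova et al. (2024) include. This replaces $\ln(1/\delta)$ by $\ell$ in (2). For small $\eta$, Theorem 2 recovers the printed factor $\ln(1/\delta)$ by an additional argument.
3. *Range of $\eta$.* We assume $\eta\le L$, which keeps the estimated slacks positive. Since $L$ is only an upper bound on the Lipschitz constants, it can always be increased to meet this condition.

## 2 PROBLEM STATEMENT

**Notations and definitions.** We write $\|\cdot\|$ for the Euclidean norm, $e_1,\dots,e_d$ for the coordinate vectors, and $e_0=0$. A function is *$M$-smooth* if its gradient is $M$-Lipschitz. If $h$ is $M$-smooth on the segment $[x,y]$, then
$$|h(y)-h(x)-\langle\nabla h(x),y-x\rangle|\le \tfrac M2\|y-x\|^2. \tag{1}$$
A random variable $\xi$ is *$\sigma$-sub-Gaussian* if $\mathbb E e^{u\xi}\le e^{u^2\sigma^2/2}$ for all real $u$. The mean of $n$ independent such variables exceeds $\sigma\sqrt{2\ell/n}$ in absolute value with probability at most $2e^{-\ell}$.

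**Problem formulation.** For continuous functions $f^0,\dots,f^m$ on $\mathbb R^d$, the problem is
$$\min f^0(x)\quad\text{over}\quad D=\{x: f^i(x)\le0,\ i=1,\dots,m\}.$$
The *slacks* are $a^i(x)=-f^i(x)$ for $i\ge1$, and $\alpha(x)=\min_i a^i(x)$. A point is *strictly feasible* if $\alpha(x)>0$.

**Assumption 1.** On $D$, the functions $f^0,\dots,f^m$ are $M$-smooth and $f^1,\dots,f^m$ are $L$-Lipschitz.

**Assumption 2.** A strictly feasible point $x_0$ is given.

**Oracle information.** A measurement at $x\in D$ returns $f^i(x)+\xi^i$ for $i=0,\dots,m$. The errors are $\sigma$-sub-Gaussian and independent of each other and of the past. The exact oracle is the case $\sigma=0$.

**Optimality criterion.** Let $\mathcal L(x,\lambda)=f^0(x)+\sum_{i=1}^m\lambda^if^i(x)$, with gradients taken in $x$. The pair $(x,\lambda)$ is a *$\kappa$-approximate scaled KKT point* if, for all $i\ge 1$,
$$\lambda^i,\ a^i(x)\ge0,\qquad \lambda^ia^i(x)\le\kappa,\qquad \|\nabla\mathcal L(x,\lambda)\|\le\kappa(1+\|\lambda\|_\infty).$$

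## 3 PRELIMINARIES

### 3.1 Log barrier

Fix $0<\eta\le L$ and $0<\delta<1$. On strictly feasible points let
$$B_\eta(x)=f^0(x)-\eta\sum_{i=1}^m\log a^i(x).$$
Let $\Delta>0$ be a finite upper bound on $B_\eta(x_0)-\inf B_\eta$, and put
$$K=m(M\eta+4L^2),\qquad C=2\Delta K,\qquad T=\Big\lceil \frac C{\eta^3}\Big\rceil,\qquad \ell=\ln\frac{2T(d+1)(m+1)}\delta. \tag{2}$$
Since $K\ge4L\eta$, our $C$ equals the constant $2\Delta\max\{K,L\eta\}$ of UKK. As in their paper, $O(\cdot)$ hides dependence on $L,M,m$ and $\Delta$.

**Idea of our proof.** For strictly feasible $x,y$, apply $\log z\le z-1$ to $z=a^i(x)/a^i(y)$. This gives
$$B_\eta(y)-B_\eta(x)\le f^0(y)-f^0(x)+\sum_{i=1}^m\frac{\eta}{a^i(y)}\big(f^i(y)-f^i(x)\big). \tag{3}$$
This is a form of the classical duality between barriers and multipliers (Fiacco and McCormick, 1968). The right side is the change of the Lagrangian with multipliers $\eta/a^i(y)$. A Lagrangian with fixed multipliers is smooth, so it suffices to compare the numbers $\eta/a^i(y)$ with the multipliers used by the algorithm.

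All measurements and steps will lie in the following ball. The first-exit argument is as in Hinder and Ye (2019).

**Lemma 1.** *If $x$ is strictly feasible, the closed ball of radius $\alpha(x)/L$ around $x$ lies in $D$.*

*Proof.* On a ray from $x$, let $z$ be the first point at which some slack $a^i$ vanishes, if there is one. Then $[x,z]\subset D$ and $\alpha(x)\le a^i(x)-a^i(z)\le L\|x-z\|$. ∎

### 3.2 Zero-th order gradient estimation

A *round* starts from a point $x$ and a *margin* $\beta$ with $0<\beta\le\alpha(x)$. Its radius, batch size and confidence width are
$$\nu=\min\Big\{\frac{\eta}{\sqrt dM},\ \frac\beta L,\ \frac{\beta}{m\sqrt dM}\Big\},\qquad n=\max\Big\{1,\Big\lceil\frac{2\cdot10^4\sigma^2\ell}{M^2\nu^4}\Big\rceil\Big\},\qquad \varepsilon=\sigma\sqrt{\frac{2\ell}n}. \tag{4}$$
These choices give
$$100\,\varepsilon\le M\nu^2\le\min\Big\{\frac{\eta\beta}{L},\ \frac{\beta^2}{mL}\Big\}. \tag{5}$$

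For $j=0,\dots,d$, measure $n$ times at $x+\nu e_j$, which is feasible by Lemma 1. Denote the sample means by $F^i_j=f^i(x+\nu e_j)+\xi^i_j$. Form the gradient estimates for $i\ge0$, the slack estimates and multipliers for $i\ge1$, and the search direction:
$$G^i=\sum_{j=1}^d\frac{F^i_j-F^i_0}{\nu}e_j,\qquad s^i=-F^i_0-\varepsilon,\qquad \lambda^i=\frac\eta{s^i},\qquad g=G^0+\sum_{i=1}^m\lambda^iG^i.$$
In UKK the last three are written $-\hat f^i_\delta$, $\hat\lambda^i$ and $\hat g$. Call the round *accurate* if $|\xi^i_0|\le\varepsilon$ and $\|(\xi^i_1,\dots,\xi^i_d)\|\le\sqrt d\,\varepsilon$ for every $i=0,\dots,m$.

**Lemma 2.** *Given the past, a round is accurate with probability at least $1-\delta/T$. In an accurate round,*
$$0.98\,a^i(x)\le a^i(x)-2\varepsilon\le s^i\le a^i(x),\qquad \|g-\nabla\mathcal L(x,\lambda)\|\le1.06\,\eta. \tag{6}$$

*Proof.* Some $|\xi^i_j|$ exceeds $\varepsilon$ with probability at most $2(d+1)(m+1)e^{-\ell}=\delta/T$.

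In an accurate round, the bounds on $s^i$ follow from its definition and from $2\varepsilon\le\beta/50$. By (1) and (5),
$$\|G^i-\nabla f^i(x)\|\le\sqrt d\Big(\frac{M\nu}2+\frac{2\varepsilon}\nu\Big)\le0.52\sqrt dM\nu.$$
Since $\sqrt dM\nu\le\min\{\eta,\beta/m\}$ and $\|\lambda\|_1\le m\eta/(0.98\beta)$,
$$\|g-\nabla\mathcal L(x,\lambda)\|\le0.52\sqrt dM\nu\,(1+\|\lambda\|_1)\le0.52\Big(\eta+\frac{\eta}{0.98}\Big)\le1.06\,\eta.\qquad∎$$

## 4 ALGORITHM

**Algorithm 1 (s0-LBM).** For $t=0,\dots,T-1$:

1. Perform a round at $x_t$ with margin $\beta_t$, obtaining $s_t,\lambda_t,g_t$.
2. Set $\hat\alpha_t=\min_is^i_t$ and
$$\hat L_t=M+\sum_{i=1}^m\Big(\frac{2\eta M}{s^i_t}+\frac{4\eta L^2}{(s^i_t)^2}\Big),\qquad \gamma_t=\min\Big\{\frac{\hat\alpha_t}{2L\|g_t\|},\ \frac1{\hat L_t}\Big\}.$$
3. Set $x_{t+1}=x_t-\gamma_tg_t$.

Return $(x_k,\lambda_k)$, where $k$ minimizes
$$\rho_t=\frac{\|g_t\|}{\eta(1+\|\lambda_t\|_\infty)}.$$

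We allow two rules for the margins.

- Rule (i) is $\beta_t=\alpha(x_t)$. It is the rule in the pseudocode of UKK, and it uses the true slacks.
- Rule (ii) starts from a known $\beta_0\in(0,\alpha(x_0)]$ and sets $\beta_{t+1}=\hat\alpha_t/2$. It is suggested by their Lemma 4, and it uses only the measurements.

## 5 SAFETY AND CONVERGENCE

### 5.1 Safety of s0-LBM

**Lemma 3.** *If round $t$ is accurate, then*
$$a^i(x_{t+1})\ge\tfrac12a^i(x_t)\ge\tfrac12s^i_t>0,\qquad i=1,\dots,m. \tag{7}$$
*With probability at least $1-\delta$, all $T$ rounds are accurate, and all iterates and measurement points are feasible.*

*Proof.* By (6), the step has length at most $\hat\alpha_t/(2L)\le\alpha(x_t)/(2L)$. Lemma 1 and Lipschitz continuity give (7). Under either rule it follows that $0<\beta_{t+1}\le\alpha(x_{t+1})$, so the next round is well defined and measures only in $D$. By Lemma 2, each $t$ is the first inaccurate round with probability at most $\delta/T$. ∎

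### 5.2 Convergence of s0-LBM

**Lemma 4.** *Suppose that round $t$ is accurate, and let $r_t=\|x_{t+1}-x_t\|$. Then*
$$B_\eta(x_t)-B_\eta(x_{t+1})\ge r_t\big(\tfrac12\|g_t\|-1.11\,\eta\big). \tag{8}$$
*If also $\rho_t>2.9$, this decrease is at least $2\eta^3/(3K)$.*

*Proof.* Drop the index $t$ and write $y=x_{t+1}$. Each constraint changes by at most $Lr$ between $x$ and $y$. So (6) and (7) give
$$\Big|\frac\eta{a^i(y)}-\lambda^i\Big|=\frac{\eta\,|s^i-a^i(y)|}{s^i\,a^i(y)}\le\frac{2\eta(Lr+2\varepsilon)}{(s^i)^2}. \tag{9}$$
Substituting in (3),
$$B_\eta(y)-B_\eta(x)\le\mathcal L(y,\lambda)-\mathcal L(x,\lambda)+\frac{r^2}2\sum_i\frac{4\eta L^2}{(s^i)^2}+\eta r\sum_i\frac{4L\varepsilon}{(s^i)^2}.$$
By (5), the last sum is at most $4mL\varepsilon/(0.98\beta)^2\le0.05$. The segment $[x,y]$ lies in $D$ by Lemma 1, so (1) and (6) give
$$\mathcal L(y,\lambda)-\mathcal L(x,\lambda)\le-r\|g\|+1.06\,\eta r+\frac{r^2}2M(1+\|\lambda\|_1).$$
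The terms in $r^2$ add up to at most $\hat Lr^2/2\le r\|g\|/2$. This proves (8).

Now let $\rho>2.9$, and put $\Lambda=\|\lambda\|_\infty=\eta/\hat\alpha$. By (8), the decrease is at least $r\eta(1+\Lambda)/3$. Moreover,
$$\hat L\le M(1+2m\Lambda)+\frac{4mL^2\Lambda^2}\eta\le\frac{K(1+\Lambda)^2}\eta.$$
Together with $K\ge4L\eta$, this yields
$$r=\min\Big\{\frac\eta{2L\Lambda},\ \frac{\|g\|}{\hat L}\Big\}\ge\frac{2\eta^2}{K(1+\Lambda)},$$
and the second claim follows. ∎

Let $\mu=\min\{\eta,\min_t\hat\alpha_t\}$. Under rule (ii), include $\beta_0$ in this minimum.

**Theorem 1.** *Under Assumptions 1 and 2, run Algorithm 1 for $T=\lceil C/\eta^3\rceil$ iterations. With probability at least $1-\delta$, all iterates and measurement points are feasible, $(x_k,\lambda_k)$ is a $4\eta$-approximate scaled KKT point, and the number of measurements satisfies*
$$N_T\le(d+1)T+O\Big(\frac{d^3\sigma^2\ell}{\eta^3\mu^4}\Big).$$

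*Proof.* Work on the event of Lemma 3. If every $\rho_t$ exceeded $2.9$, Lemma 4 would give
$$B_\eta(x_0)-B_\eta(x_T)\ge\frac{2T\eta^3}{3K}\ge\frac43\Delta,$$
which is impossible. Hence $\rho_k\le2.9$. By (6),
$$\lambda_k^i>0,\qquad 0<\lambda^i_ka^i(x_k)\le\frac{\eta}{0.98},\qquad \|\nabla\mathcal L(x_k,\lambda_k)\|\le3.96\,\eta(1+\|\lambda_k\|_\infty).$$
Finally, $\beta_t\ge\mu/2$, so $\nu_t\ge\mu/(2\sqrt d\max\{L,mM\})$. Insert this in (4) and in $N_T=(d+1)\sum_tn_t$. ∎

The term $(d+1)T$ comes from rounding the batch sizes up to positive integers, which UKK ignore. Theorem 1 has their dependence on $\delta$ whenever $\delta\le1/(2Tdm)$. For larger $\delta$, the extra logarithm can be removed once $\eta$ is small.

**Theorem 2.** *Let $\delta\le1/2$, and let $\eta$ be small enough that $\eta\le\min\{L,M\}$, $\eta^2\le M\Delta$ and $\eta^2\ln T\le15L^2$. Run the same $T$ iterations with rule (i) and $\ell=2\ln(150(m+1)/\delta)$, and select $k$ as in Appendix B. With probability at least $1-\delta$, the feasibility and KKT conclusions of Theorem 1 hold, and the number of measurements, including those used for selection, is*
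$$O\Big(\Big(\frac d{\eta^3}+\frac{d^3\sigma^2}{\eta^3\mu^4}\Big)\ln\frac1\delta\Big).$$

The proof is in Appendix B.

The rate of UKK for a single constraint follows from their observation that the barrier repels the iterates from the boundary. The bound on $\nabla f^0$ below is implicit in their argument.

**Corollary 1.** *Let $m=1$ and $\eta\le\beta_0$. Suppose that $\|\nabla f^0\|\le L$ on $D$, and that $\|\nabla f^1\|\ge F$ wherever $0\le a^1\le\eta$, for a constant $F\in(0,L]$. On the event of Lemma 3, $a^1(x_t)\ge F\eta/(6L)$ for all $t$. Hence the unscaled bound $\|\nabla\mathcal L(x_k,\lambda_k)\|\le4(1+7L/F)\eta$ holds, and $N_T=O(d/\eta^3+d^3\sigma^2\ell/\eta^7)$.*

*Proof.* By (7), a step at most halves the slack. It therefore suffices to show that the slack does not decrease when $a^1(x_t)\le F\eta/(3L)$.

Write $x_{t+1}=x_t-\theta v$, with $v=g_t/\lambda_t$ and $\theta=\gamma_t\lambda_t\le1/M$. By (6), $\|v-\nabla f^1(x_t)\|\le(L+1.06\eta)a^1(x_t)/\eta\le F$. Then (1) gives
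$$f^1(x_{t+1})-f^1(x_t)\le\tfrac\theta2\big(\|v-\nabla f^1(x_t)\|^2-\|\nabla f^1(x_t)\|^2\big)\le0.$$
Thus $\lambda_t\le7L/F$ and $\mu\ge F\eta/(7L)$, and Theorem 1 applies. ∎

**Discussion.** For $\sigma=0$, Algorithm 1 performs the iterations of the noiseless method 0-LBM, and every round is accurate. Theorem 1 then gives accuracy $4\eta$, which is also what Appendix G of UKK derives for that method. Running it with $\eta/4$ gives accuracy $\eta$ with $O(d/\eta^3)$ measurements, the rate in their Theorem 2.

## 6 CONCLUSION

We proved safety and convergence of s0-LBM using only values of the barrier. The analysis is short because the descent inequality and the KKT conditions both refer to the multipliers that the algorithm computes. Their error enters only once, in (9).

## References

Chen, W., Huang, X., Ding, D., and Paternain, S. (2026). Provable zeroth-order safe exploration for reinforcement learning from human feedback. arXiv:2611.07561.

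Curtis, F. E., Jiang, X., and Wang, Q. (2024). Single-loop deterministic and stochastic interior-point algorithms for nonlinearly constrained optimization. arXiv:2408.16186.

Even-Dar, E., Mannor, S., and Mansour, Y. (2006). Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *Journal of Machine Learning Research*, 7:1079–1105.

Fiacco, A. V. and McCormick, G. P. (1968). *Nonlinear Programming: Sequential Unconstrained Minimization Techniques*. Wiley.

Ghadimi, S. and Lan, G. (2013). Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 23(4):2341–2368.

Hinder, O. and Ye, Y. (2019). Worst-case iteration bounds for log barrier methods for problems with nonconvex constraints. arXiv:1807.00404, Section 2.

Jiang, X., He, C., Li, J., Hong, M., and Zhang, S. (2026). LUR framework: Solving nonconvex inequality-constrained problems with unconstrained algorithms at their optimal rates. arXiv:2612.12556.

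Usmanova, I., As, Y., Kamgarpour, M., and Krause, A. (2024). Log barriers for safe black-box optimization with application to safe reinforcement learning. *Journal of Machine Learning Research*, 25. arXiv:2207.10415.

Usmanova, I., Krause, A., and Kamgarpour, M. (2019). Log barriers for safe non-convex black-box optimization. arXiv:1912.09478.

## Appendix A. The original output index can fail

We give a family of problems on which, with probability tending to one as $\eta\to0$, the minimizer of $\gamma_t\|g_t\|^2$ is not a $4\eta$-approximate scaled KKT point.

Fix $\delta$. Take $d=7$, $m=1$, standard Gaussian noise, rule (i), and
$$f^0=0,\qquad a(x)=-f^1(x)=(\|x\|^2-100\eta^2)(1-\|x\|^2),\qquad\|x_0\|=20\eta.$$
Then $D$ is compact, $L$ and $M$ can be taken to be absolute constants, and $\Delta\le1$ for small $\eta$. So $T=O(\eta^{-3})$.

We use only that $n_t=\Theta(\ell/\nu_t^4)$ and $\varepsilon_t=O(\nu_t^2)$, with $\ell$ between a positive constant and $O(\ln(1/\eta))$. This covers both the parameters of UKK and ours.

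Each sample mean has variance $O(\nu_t^4)$, and $\nu_t=O(\eta)$. So, with probability $1-O(T)e^{-\Omega(1/\eta)}$, every sample mean in every round $t$ has error at most $\nu_t^{3/2}$. Call this event $E$. On $E$, for small $\eta$, we have $|s_t-a(x_t)|\le\frac12\min\{\eta,a(x_t)\}$, and all iterates are strictly feasible.

*The starting point has a small score.* At $x_0$, both $s_0$ and $\nu_0$ are $O(\eta^2)$, and $\|\nabla a\|=O(\eta)$. On $E$, the estimates $G^0$ and $G^1$ are therefore $O(\eta)$. Hence
$$\gamma_0\|g_0\|^2\le\frac{\|g_0\|^2}{\hat L_0}\le\frac{\|s_0G^0+\eta G^1\|^2}{4\eta L^2}=O(\eta^3).$$

*Approximate KKT iterates are far from the boundary.* On $E$, the gradient condition with $\kappa=4\eta$ requires
$$\|\nabla a(x_t)\|\le4(s_t+\eta)\le4a(x_t)+6\eta.$$
Here $\nabla a(x)=2x(1+100\eta^2-2\|x\|^2)$. If $10\eta\le\|x\|\le0.1$, then $\|\nabla a\|\ge1.96\|x\|$ while $4a+6\eta\le\|x\|$. If $0.95\le\|x\|\le1$, then $\|\nabla a\|>1>4a+6\eta$. So every approximate KKT iterate lies in $S=\{0.1<\|x\|<0.95\}$.

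*Iterates in $S$ have larger scores.* For $x_t\in S$ we have $\nu_t=\Theta(\eta)$. On $E$ we also have $s_t=\Theta(1)$ and $\hat L_t=O(1)$. Such an iterate can match the score of $x_0$ only if $\|g_t\|=O(\eta^{3/2})$.

Condition on the past and on all errors of round $t$ except $\xi^0_1,\dots,\xi^0_7$. Then $g_t$ is an isotropic Gaussian vector with variance $1/(n_t\nu_t^2)=\Theta(\eta^2/\ell)$ per coordinate. It lies in a given ball of radius $O(\eta^{3/2})$ with probability $O((\eta\ell)^{7/2})$. Summing over $t$ gives $O(\eta^{1/2}\ell^{7/2})$, which tends to zero. ∎

## Appendix B. Proof of Theorem 2

We allow some rounds to be inaccurate and charge their cost to the progress of the others. Assume $\sigma>0$, since otherwise Theorem 1 suffices. Put $q=\delta/50$, so that $3(m+1)e^{-\ell/2}=q$. Write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on the history before round $t$.

*Size of the noise.* For the errors of round $t$, define
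$$w_t=\varepsilon_t^{-1}\max_i\max\big\{|\xi^i_0|,\ d^{-1/2}\|(\xi^i_1,\dots,\xi^i_d)\|\big\},\qquad Z_t=w_t^2\,\mathbf 1\{w_t>1\}.$$
The round is accurate exactly when $w_t\le1$. Call it *extreme* if $w_t>4L/\eta$.

A $b$-sub-Gaussian variable $X$ satisfies $\mathbb Ee^{X^2/(4b^2)}\le\sqrt2$, as one sees by averaging $\mathbb Ee^{uX}$ over $u\sim\mathcal N(0,1/(2b^2))$. Apply this with $b^2=\varepsilon_t^2/(2\ell)$, use Jensen's inequality for the average over $j$, and bound the maximum by a sum. The result is $\mathbb E_te^{\ell(w_t^2-1)/2}\le q$. Since $w^2\le e^{w^2-1}\le e^{\ell(w^2-1)/2}$ for $w\ge1$,
$$\mathbb E_tZ_t\le q,\qquad \mathbb P_t(\text{round $t$ is extreme})\le qe^{-15L^2/\eta^2}\le q/T. \tag{10}$$

*One step.* Let $L_t$ be $\hat L_t$ with the true slacks $a^i(x_t)$ in place of $s^i_t$. Put
$$h_t=\max\Big\{\frac{2\eta^3}{3K},\ \frac{\eta^2}{2L_t}\Big\}\le\frac{\eta^2}M\le\Delta.$$
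This number is determined before round $t$.

Suppose first that $w_t\le1$ and $\rho_t>2.9$. Since $\eta\le M$, we have $\hat L_t\ge M+4\eta L^2/\hat\alpha_t^2\ge4L\eta/\hat\alpha_t$, and so $r_t\ge2\eta/\hat L_t$. By (8) and $\hat L_t\le L_t/0.98^2$, the barrier decreases by at least $\eta r_t/3\ge\eta^2/(2L_t)$. With the second part of Lemma 4, it decreases by at least $h_t$.

Suppose next that $1<w_t\le4L/\eta$. By (5),
$$|s_t^i-a^i(x_t)|\le(1+w_t)\varepsilon_t\le\alpha(x_t)/20.$$
The step thus stays in the ball of Lemma 1, and $a^i(x_{t+1})\ge s^i_t/1.05-s^i_t/2\ge0.45\,s^i_t>0$. The calculation in Lemma 2 bounds the gradient error by $0.52(1+1/0.95)w_t\eta\le1.07\,w_t\eta$. The right side of (9) becomes $\eta(Lr_t+2w_t\varepsilon_t)/(0.45(s^i_t)^2)$.

In the calculation of Lemma 4, the quadratic terms are now at most $\frac59\hat L_tr_t^2$, and the term containing $\varepsilon_t$ is at most $0.05\,w_t\eta r_t$. Maximizing over $\|g_t\|$ and using $\gamma_t\le1.05^2/L_t$ gives
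$$B_\eta(x_{t+1})-B_\eta(x_t)\le\gamma_t\big(1.12\,w_t\eta\|g_t\|-\tfrac49\|g_t\|^2\big)\le0.71\,\gamma_tw_t^2\eta^2\le2h_tw_t^2.$$

In both cases, therefore,
$$B_\eta(x_{t+1})-B_\eta(x_t)\le-h_t+3h_tZ_t. \tag{11}$$

*Summation.* Let $\tau$ be the first round that is extreme, or is accurate with $\rho_t\le2.9$. Put $\tau=T$ if there is none. Define
$$H=\sum_{t<\tau}h_t,\qquad Y=3\sum_{t\le\min\{\tau,T-1\}}h_tZ_t.$$
By (11), $H\le\Delta+Y$. The event $\{t\le\tau\}$ is determined before round $t$, so (10) gives
$$\mathbb EY\le3q(\mathbb EH+\Delta)\le3q(2\Delta+\mathbb EY).$$
These expectations are finite because $H\le T\Delta$. Hence $\mathbb EY\le7q\Delta$.

If $\tau=T$, then $H\ge4\Delta/3$ and so $Y\ge\Delta/3$. By Markov's inequality, this has probability at most $21q$. By (10), an extreme round occurs with probability at most $q$. Thus, with probability at least $1-\delta/2$:

- no round is extreme, and the whole run is feasible;
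- every pair $(x_t,\lambda_t)$ satisfies $\lambda^i_t>0$ and $\lambda^i_ta^i(x_t)\le\eta/0.95$;
- some pair satisfies $\|\nabla\mathcal L(x_t,\lambda_t)\|\le3.96\,\eta(1+\|\lambda_t\|_\infty)$.

So the run contains a $4\eta$-approximate scaled KKT point, and it remains to identify one.

*Selection.* We use a second sampling phase, as in Ghadimi and Lan (2013), together with the median elimination theorem of Even-Dar et al. (2006). That theorem says the following. Given $T$ unknown Bernoulli distributions, $O(T\ln(2/\delta))$ samples suffice to find, with probability at least $1-\delta/2$, one whose mean is within $1/4$ of the largest.

Condition on a run with the three properties above. To sample distribution $t$, keep $\lambda_t$ fixed and recompute $G^0+\sum_i\lambda^i_tG^i$ at $x_t$ from fresh measurements. Use the radius $\nu_t/100$ and the corresponding batch size from (4), with $\ell=2\ln(12(m+1))$. These measurements are feasible by Lemma 1. By the bound $\mathbb E_tZ_t\le q$, now with $q=1/4$, they are accurate with probability at least $3/4$. In that case the estimate is within $1.07\eta/100<0.02\,\eta$ of $\nabla\mathcal L(x_t,\lambda_t)$.

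Let the sample be $1$ if the estimate has norm at most $3.98\,\eta(1+\|\lambda_t\|_\infty)$, and $0$ otherwise. Some index has mean at least $3/4$, while every index that violates the $4\eta$ gradient condition has mean at most $1/4$. Median elimination therefore returns a valid index $k$ with probability at least $1-\delta/2$.

Since $\alpha(x_t)\ge\hat\alpha_t/1.05$, each sample costs $O(d+d^3\sigma^2/\mu^4)$ measurements. Each round of the run costs $O(\ln(1/\delta))$ times this amount. Adding the two phases gives the stated bound. ∎
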